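# SMOOTH STATIONARY DENSITIES FOR STOCHASTIC APPROXIMATIONS WITH CONSTANT COEFFICIENTS AND FINITE VALUED NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract:** The stationary law of the stochastic approximation (SA)

$$(*)\qquad X_{n+1}=X_n+ah(X_n,\xi_n),\qquad X_n\in R^d,$$

is studied when the noise takes only finitely many values. The noise is a Markov chain with positive transition probabilities, and each $-h(\cdot,s)$ is strongly monotone with bounded derivatives of all positive orders. Let $r$ be given. Under a Lie bracket condition at the equilibrium $\theta$, whose order depends on $r$, it is shown that the stationary law has a $C^r$ density for *every* sufficiently small $a$. The density of $(X_n-\theta)/\sqrt a$ and its first $r$ derivatives converge uniformly to those of the Gaussian limit, with an expansion to all orders in $\sqrt a$. No arithmetic condition is imposed. The bracket condition excludes linear algorithms, but it is generic when the noise takes more than $d$ values. An application to adaptive algorithms with an error nonlinearity is given.

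## 1. Introduction

Kushner and Huang [1] treated the algorithm

$$X_{n+1}=X_n+ah(X_n,\xi_n)=X_n+ag(X_n)+af(X_n,\xi_n),\qquad Ef(x,\xi_n)=0,\tag{1.1}$$

with correlated, non-additive noise. They showed that the interpolation of $U^a_n=(X_n-\theta)/\sqrt a$ converges weakly to the diffusion

$$dU=HU\,dt+R^{1/2}dB,\qquad H=g_x(\theta),\qquad R=\sum_{n=-\infty}^{\infty}Ef(\theta,\xi_0)f'(\theta,\xi_n).\tag{1.2}$$

Rates in the Wasserstein metric are now available [2], [3]. Convergence in total variation is known for least squares with Gaussian observation errors [4], where the noise itself supplies a density.

Often the noise has no density, since the signals come from a finite alphabet or the data are sampled from a finite list. Then each iterate from a fixed starting point has a discrete law, and the stationary law can be fractal [5]. Weak convergence does not tell us whether that law resembles the Gaussian one on fine scales, or even whether it has a density.

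The difficulty appears already for $h(x,\xi)=-x+\xi$ with independent fair signs $\xi_n$. The stationary law is then a Bernoulli convolution. Erdős [6] proved that it has a $C^r$ density for *almost* every small $a$. The same assertion for every small $a$ would imply that the Salem numbers do not accumulate at 1; see [7].

Arbitrarily high smoothness for individual finite systems has been derived from spectral gaps in Lie groups, for maps with algebraic entries [8], [9]. Separation conditions give absolutely continuous self-similar measures [10], and some with continuous densities [11]. For nonlinear maps of the line, transversality gives densities for almost every parameter [12], and the characteristic function is known to decay like *some* power [13], [14].

In this paper we show that sufficiently non-additive noise removes the exceptional gains and gives decay like *any* prescribed power. Let $\rho_0$ be the stationary density of (1.2). Assume (A1) and (A2) below, and the bracket condition (A3) up to an order depending on $r$. Then for every small $a$ the stationary law of $U^a_n$ has a density $\rho_a$, and

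$$\Big\|\rho_a-\rho_0\Big(1+\sum_{i=1}^k a^{i/2}P_i\Big)\Big\|_{C^r(R^d)}=O(a^{(k+1)/2})\tag{1.3}$$

for each $k$, where the $P_i$ are polynomials. This is an analog of Hörmander's theorem in which the noise is never replaced by a continuous one.

The assumptions are in Section 2, and Section 3 contains some preparatory estimates. Section 4 shows that a prescribed rare behavior on a very fine scale can essentially occur only from a thin set of initial points. Section 5 shows that repeated visits to thin sets, on enough time scales, are less likely than any given exponential. In Section 6 we find that only such trajectories contribute appreciably to the characteristic function. The main theorem is in Section 7, and examples are in Section 8.

Several devices have precedents. A contracting recursion for Taylor coefficients is used to prove separation in [15]. The information bound in Section 5 is related to the entropy decrement argument [16] and to the bound for priority encoding [17]. Commutator words are used as in the Chow–Rashevskii and Solovay–Kitaev theorems. The correctors of Section 7 are of the type used in [1].

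## 2. Assumptions

**A1.** $\{\xi_n\}$ is a stationary Markov chain on a finite set $\Xi$, with invariant law $\pi(s)$ and transition probabilities $\pi(s,s')>0$.

**A2.** Each $h_s=h(\cdot,s)$ is $C^\infty$, and its derivatives of each positive order are bounded. Also $|h_x|\le\Lambda$ and $v'h_x(x,s)v\le-\gamma|v|^2$ for all $x,s,v$, where $\gamma>0$.

Then $g=\sum\pi(s)h_s$ has a unique zero $\theta$, which we take to be $0$. Let $J_M$ be the space of polynomial vector fields of degree at most $M$. Define $\operatorname{ad}v=v_xg-g_xv$. Since $g(0)=0$, this operator acts on $J_M$, regarded as the space of Taylor polynomials at $0$.

**A3(M).** The Taylor polynomials of degree $M$ at $\theta$ of the fields $\operatorname{ad}^nf(\cdot,s)$, $n\ge0$, $s\in\Xi$, span $J_M$.

*Remarks on the assumptions.* (A1) includes independent sampling from a finite list. (A2) is stronger than the stability assumption of [1]; for a gradient algorithm it says that each sample loss is strongly convex. (A3(0)) says that (1.2) has a stationary density. (A3(M)) is a finite rank condition, and it implies the conditions of lower order.

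*Notation.* Logarithms are to base 2. For a set $A$, $|A|$ is its Lebesgue measure. A constant is *basic* if it depends only on $d,\gamma,\Lambda$ and the chain. We write $K_*$ for a basic constant, and $K$ for one which may also depend on $h$ and on parameters already fixed, such as $M$. Both may change from line to line.

Neither constant depends on $a$, on the time spans $t,T$, or on the points, sets, measures and test functions that occur. The same is true of the terms $o(1)$ (as $a\to0$) and of the threshold implied by "small $a$".

By (A1), $K_0^{-1}\le\pi(s,s')/\pi(s')\le K_0$ for a basic $K_0$. So conditioning on the past changes the law of the future noise by a factor of at most $K_0$.

## 3. Some Preparatory Estimates

Let $G_s(x)=x+ah_s(x)$ and $N=[1/a]$. For small $a$ the $G_s$ are diffeomorphisms. There is a basic $K_1\ge1$ such that any composition $\Phi$ of $n$ of them satisfies

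$$2^{-K_1n/N}|x-y|\le|\Phi(x)-\Phi(y)|\le2^{-n/(K_1N)}|x-y|.\tag{3.1}$$

The higher derivatives of $G_s$ are $O(a)$. Hence, by induction on the order, each derivative of $\Phi$ of positive order is bounded uniformly in $n$ and $a$. Fix a closed ball $B$ about $0$, so large that each $G_s$ maps $B$ and $B/4$ into themselves.

The $k$th *block* is $(\xi_{(k-1)N},\dots,\xi_{kN-1})$. Let $F_k$ be the corresponding map, and set $\Phi_t=F_t\circ\dots\circ F_1$. Let $\phi$ be the time one map of $\dot x=g(x)$. Define $\eta_k$ to be $\sqrt a$ times the largest absolute partial sum of $I\{\xi_n=s\}-\pi(s)$ in block $k$, maximized over $s$. Let $W_k\in J_M$ be the Taylor polynomial at $0$ of $(\phi^{-1}\circ F_k-\mathrm{id})/\sqrt a$.

**Lemma 1.** *Assume (A1), (A2). Then $Ee^{\eta_k}\le K$ and, for each fixed $q$,*

$$\|F_k-\phi\|_{C^q(B)}\le K(\sqrt a\,\eta_k+a).\tag{3.2}$$

*As $a\to0$, $W_k$ converges in law to a Gaussian vector, which is non-degenerate under (A3(M)).*

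**Proof.** Write $f(x,\xi_n)=\sum_s(I\{\xi_n=s\}-\pi(s))h_s(x)$. By Poisson's equation, the partial sums of the centered indicators differ by a bounded amount from a martingale with bounded increments. This gives the exponential bound, and weak convergence of the normalized sums to a Wiener process $(b_s(\cdot))$. Its covariance is non-singular on the hyperplane $\sum b_s=0$, because an increment $c(s')-\sum_j\pi(s,j)c(j)$ vanishes for all $s,s'$ only when $c$ is constant.

The iterates and their derivatives in the initial point move by $O(a)$ per step. Summation by parts and Gronwall's inequality therefore give (3.2), and the same bound at intermediate times. The deviation $e_n$ from the solution $\bar x_n$ of the ODE satisfies

$$e_{n+1}=(I+ag_x(\bar x_n))e_n+af(\bar x_n,\xi_n)+af_x(\bar x_n,\xi_n)e_n+O(a^2(1+\eta_k)^2).$$

Over a run of $[a^{-1/4}]$ steps, $e_n$ varies by $O(a^{3/4})$, and the averages of the centered indicators are $o(1)$ in mean square. So the third term contributes $o(\sqrt a)$ in probability over a block. The differentiated equations are treated in the same way.

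Thus $W_k$ converges in law to $\sum_s\int_0^1e^{\tau\operatorname{ad}}h_s\,db_s(\tau)$. The range of its covariance is the span in (A3(M)). Q.E.D.

A *cell* is a half open dyadic cube. A basic constant $\beta$, which is a negative power of 2, will be fixed in Theorem 1. A *level* is a power of two $t\ge1/\beta$, and we set $\ell=\ell_t=2^{-\beta t}$. A set is *$\alpha$-thin at level $t$* if it is a union of cells of side $\ell^2$, at most $\ell^{\alpha-d}$ of which lie in any one cell of side $\ell$.

For $k\ge1$, put $p=\binom{k+d}{d}-1$. Call $x_0,\dots,x_p\in B$ *poised* if they lie in one cell of side $\ell$, and there are scalar polynomials $Q_i$ of degree at most $k$, with coefficients at most $\ell^{-2k}$ in modulus, such that $Q_i(x_j)=\delta_{ij}$.

**Lemma 2.** *Fix $k$, and let $\ell$ be small. Consider a family of cells of side $\ell^{2k}$ which meet $B$. Suppose that the cells of side $\ell^2$ containing them do not form a $\frac12$-thin set. Then the family has members $c_0,\dots,c_p$ such that every choice of $x_i\in c_i\cap B$ is poised.*

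**Proof.** We follow the method of [20], which uses two facts about a polynomial $Q$ of degree at most $k$ on the unit cube. For each measurable subset $V$, $\sup|Q|\le(4d/|V|)^k\sup_V|Q|$, by [18]. The zero set of a non-zero polynomial of degree at most $2k$ meets at most $K\ell^{1-d}$ cells of side $\ell$, by [19].

Rescale an offending cell of side $\ell$ to the unit cube. Let $Y$ be the set of centers of the members lying in it. If $\sup|Q|=1$, then $V=\{|Q|\le(\ell^{1/2}/8d)^k\}$ has volume at most $\ell^{1/2}/2$. A cell which meets $V$ either lies in $V$ or meets the corresponding level set of $Q^2$. So $V$ meets fewer than $\ell^{1/2-d}$ cells of side $\ell$, and cannot contain $Y$. Hence $\sup|Q|\le K\ell^{-k/2}\max_Y|Q|$ for all $Q$.

Choose $p+1$ points of $Y$ which maximize the modulus of the interpolation determinant. Their Lagrange polynomials are bounded by 1 on $Y$. In the original scale their coefficients are therefore at most $K\ell^{-3k/2}$. Moving the points by $K\ell^{2k}$ changes the matrix $(Q_i(x_j))$ by at most $K\ell^{k/2}$, and the assertion follows. Q.E.D.

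## 4. The Joint Law of the Iterates from Several Initial Points

Write $\hat\Phi(x)=(\Phi_t(x),D\Phi_t(x))\in R^{d_1}$, where $d_1=d+d^2$. For $A\subset R^{d_1}$, let $A^+$ be its closed $1/S$-neighborhood, with $S$ as below. It is essential in what follows that $\beta$ does not depend on $L$.

**Theorem 1.** *Assume (A1), (A2). There are basic constants $\beta,K_2,L_0$ and, for each $L_1\ge L_0$, an $M$ depending only on $L_1$ and basic constants, such that the following holds under (A3(M)).*

*Let $a$ be small, let $t\ge K\log(1/a)$ be a level, and let $L\in[L_0,L_1]$. Set $S=2^{Lt}$ and $k=\lceil K_2L\rceil$. There is an event $\Omega$, determined by the first $t$ blocks and with $P(\Omega^c)\le1/S$, such that for all poised $x_0,\dots,x_p$ and all Borel sets $A_i$,*

$$P\{\Omega,\ \hat\Phi(x_i)\in A_i,\ 1\le i\le p\}\le\prod_{i=1}^pS^{0.01}|A_i^+|.\tag{4.1}$$

**Proof.** Put $j=\lceil K_1L\rceil+1$. Take $M>\max(j,2k+1,L/\beta)$ for all $L\le L_1$. By a covering argument, it is enough to prove (4.1) for cubes $A_i$ of diameter $1/S$, with $0.009$ replacing $0.01$.

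*Part 1.* Let $C$ be large, and set $\Omega=\{\sum_{n\le t}\eta_n\le t\sqrt C\}$. In Parts 1–3, $K$ does not depend on $C$ unless it is written $K_C$. By Lemma 1, $P(\Omega^c)\le K^te^{-t\sqrt C}\le1/S$ for large $C$.

Let $y_n=\Phi_n(x_0)$. Call block $n$ *good* if $\eta_n\le C$ and $|y_{n-1}|\le C\sqrt a$, and *bad* otherwise. We have

$$|y_n|\le2^{-1/K_1}|y_{n-1}|+K\sqrt a(1+\eta_n).$$

So on $\Omega$ there are at most $Kt/\sqrt C$ bad blocks, provided that $t\ge K_C\log(1/a)$. From now on we take the blocks to be independent. This costs a factor $K_0^t$ in (4.1).

*Part 2.* We code the Taylor polynomial of $\Phi_t$ at $x_0$.

Let $A=e^{\operatorname{ad}}$ on $J_M$, so that $A\zeta$ is the Taylor polynomial of $(D\phi)^{-1}\zeta\circ\phi$. Split $J_M=J^-\oplus J^+$ according as the eigenvalues of $A$ have modulus $<1$ or $\ge1$. The operator $\operatorname{ad}$ is triangular with respect to degree. Its eigenvalues are $\sum_l\alpha_l\lambda_l-\lambda_i$ with $|\alpha|\le M$, where the $\lambda_i$ are the eigenvalues of $H$. Since $-\Lambda\le\operatorname{Re}\lambda_i\le-\gamma$, both $\dim J^+$ and the spectral radius of $A$ have basic bounds.

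Choose norms with $\|A|_{J^-}\|<1$ and $\|A|_{J^+}\|\le K_*$, and use their maximum on $J_M$. Let $\mathcal K$ be the ball of radius $KC$, with $K$ large.

For $v\in J_M$, multiplied by a fixed smooth cutoff equal to 1 near $B$, define the diffeomorphism

$$\Gamma_n=(\mathrm{id}-\sqrt a\,v)\circ\phi^{-1}\quad(n\text{ good}),\qquad\Gamma_n=(\mathrm{id}-\sqrt a\,v)\circ F_n^{-1}\quad(n\text{ bad}).$$

For $\zeta_n\in J_M$, put $\Theta_n(x)=x+\sqrt a\,\zeta_n(x-y_n)$. Define $\zeta_{n-1}=V_n(\zeta_n)$ by requiring that

$$\Theta_{n-1}=\Gamma_n\circ\Theta_n\circ F_n\quad\text{to order }M\text{ at }y_{n-1}.\tag{4.2}$$

Expanding in $\sqrt a$ and using (3.2), we get, in $C^1(\mathcal K)$ and for bounded $v$,

$$V_n(\zeta)=\begin{cases}A\zeta+W_n-v+o(1),&n\text{ good},\\ \tilde A_n\zeta-v(y_{n-1}+\cdot)+o(1),&n\text{ bad}.\end{cases}\tag{4.3}$$

Here $\tilde A_n$ is the pullback by $F_n$. It and its inverse are bounded by $K$. In particular, $V_n$ is one to one on $\mathcal K$.

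At a good block, $|W_n|\le KC$. We can choose $v$ from a fixed set of $K_*$ elements of $J^+$ so that $V_n(\zeta_n)\in\mathcal K$. Indeed, the $J^-$ part is contracted, and for the $J^+$ part we use a net whose mesh is half the radius of $\mathcal K$. At a bad block we can choose $v$ from a fixed set of $(KC)^K$ elements of $J_M$ so that $|V_n(\zeta_n)|\le1$.

Let $\zeta_t$ be independent of the noise, and uniform on the polynomials whose coefficients are bounded by $1/S$ in degrees below $j$ and by 1 in the other degrees. Its density is at most $KS^{dj^d}$. Make the above choices for $n=t,\dots,1$. Call the sequence of marks (good or bad) and of elements $v$ the *itinerary*. For large $C$, at most $2^{K_*t}$ itineraries occur on $\Omega$.

*Part 3.* Fix an itinerary, and condition on the noise in the blocks which it marks bad. The $\Gamma_n$ are then fixed. We bound the density of $\zeta_0$ on the event that this itinerary occurs.

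Let $w^-$ be the stationary Gaussian density of the recursion $\zeta\mapsto A\zeta+W^-$ on $J^-$, where $W$ has the limit law of Lemma 1. Set $w(\zeta)=w^-(\zeta^-)$. It is bounded away from zero on $\mathcal K$.

Given $z_0$, define $z_n=V_n^{-1}(z_{n-1})$ for as long as this exists in $\mathcal K$. Stop also if a block marked good is not good, or if $|z_{n-1}|>1$ at a block marked bad. Then $z_n$ depends only on the first $n$ blocks. By a change of variables, the density at $z_0$ is at most

$$K_CS^{dj^d}\,E\Big[w(z_t)\prod_{n=1}^t|\det DV_n(z_n)|^{-1};\ \text{not stopped}\Big].$$

At a block marked good, (4.3) and Lemma 1 show that the conditional mean of $w(z_n)|\det DV_n(z_n)|^{-1}$ is at most

$$|\det A|^{-1}Ew(A^{-1}(z_{n-1}-W+v))+o(1)=|\det A|_{J^+}|^{-1}w(z_{n-1})+o(1)\le2w(z_{n-1}).$$

At a block marked bad, the same quantity is at most $Kw(z_{n-1})$, since $|z_{n-1}|\le1$. For large $C$ the density is therefore at most $K_CS^{dj^d}4^t$.

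*Part 4.* It remains to bound the volume of the set of $\zeta_0$ which arise, with these $\Gamma_n$, from realizations having $\hat\Phi(x_i)\in A_i$ for all $i$.

Take two such realizations, the second denoted by a tilde, whose $\zeta_0$ have the same constant term. Then $\Psi=\tilde\Theta_0^{-1}\circ\Theta_0$ fixes $x_0$. By (4.2), the maps $\Theta_t\circ\Phi_t$ and $\tilde\Theta_t\circ\tilde\Phi_t\circ\Psi$ agree to order $M$ at $x_0$. Both have bounded derivatives near $x_0$. So their values and first derivatives at $x_i$ differ by at most $K\ell^M\le K/S$.

By (3.1) and the choice of $j$, deleting $\Theta_t$ and $\tilde\Theta_t$ changes these quantities by at most $K/S$. Applying the lower bound in (3.1) to the values, and then to the derivatives, gives

$$|\Psi(x_i)-x_i|+|D\Psi(x_i)-I|\le K4^{K_1t}/S.$$

Thus the values and first derivatives of $\Theta_0$ at the $x_i$ are determined to this accuracy.

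These $pd_1$ numbers can be adjusted arbitrarily, without changing the constant term, by adding the $Q_i^2$ times affine fields. The adjustment has norm at most $K\ell^{-6k}$ times the desired change. So the volume in question is at most $Ka^{-K}(\ell^{-6k}4^{K_1t}/S)^{pd_1}$.

Collecting the factors, for $t\ge K\log(1/a)$ the left side of (4.1) is at most

$$2^{K_3L^{d+1}t}\big(\ell^{-6k}4^{K_1t}/S\big)^{pd_1},$$

where $K_3\ge1$ is basic and does not depend on $K_2$ or $\beta$. Since $p\ge k^d/d!$, we can choose $K_2\ge1$ so that $p\ge400K_3L^d$. Then take $\beta\le1/(4800K_2d_1)$ and $L_0=800K_1d_1$. The bound is at most $S^{3p/400}S^{-pd_1}$. Q.E.D.

**Corollary 1.** *In the setting of Theorem 1, let $\nu$ be a measure on $B$ of mass at most 1. Let $A_x$, $x\in B$, be the sections of a Borel set, with $|A_x^+|\le S^{-0.04}$. Then there is a set $Z$, $\frac12$-thin at level $t$ and depending only on the first $t$ blocks, such that*

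$$E\,\nu\{x\notin Z:\hat\Phi(x)\in A_x\}\le2S^{-0.01}.\tag{4.4}$$

**Proof.** Call a cell $c$ of side $\ell^{2k}$ *active* if $\nu\{x\in c:\hat\Phi(x)\in A_x\}>S^{-0.01}\nu(c)$. Let $Z$ be the union of the cells of side $\ell^2$ which contain active cells.

Suppose that $c_0,\dots,c_p$ have positive mass and satisfy the conclusion of Lemma 2. Integrate (4.1) against the normalized restrictions of $\nu$ to $c_1,\dots,c_p$. By Markov's inequality, the probability that $\Omega$ occurs and all these cells are active is at most $S^{-0.02p}$. There are at most $(K\ell^{-2kd})^{p+1}\le S^{0.01p}$ such tuples.

So $Z$ is $\frac12$-thin except with probability $2/S$. On the exceptional event, replace $Z$ by the empty set. Q.E.D.

## 5. Repeated Visits to Thin Sets

Let $T$ be a power of 2, and set $\mathcal T=\{2^{-i}T:m\le i<2m\}$. For $t\in\mathcal T$ and $v=0,t,\dots,T-t$, let $Z_{t,v}$ be $0.4$-thin at level $t$ and depend only on blocks $v+1,\dots,v+t$. Define

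$$\mathcal E=\bigcap_{t\in\mathcal T}\ \bigcap_{v=0,2t,\dots,T-2t}\{X_{vN}\in Z_{t,v}\ \text{ or }\ X_{(v+t)N}\in Z_{t,v+t}\}.\tag{5.1}$$

**Theorem 2.** *Assume (A1), (A2), and let $\kappa\ge1$. There are $m$ and $M$, depending only on $\kappa$ and basic constants, such that the following holds under (A3(M)), for each fixed $\kappa'$.*

*Let $a$ be small and $T\ge K\log(1/a)$. Let $X_0$ be independent of the noise, with a density supported in $B$ and bounded by $2^{\kappa'T}$. Then $P(\mathcal E)\le2^{-\kappa T}$.*

**Proof.** *Part 1.* Suppose not, and let $Q=P(\cdot\mid\mathcal E)$. Expectations in this proof are under $Q$. Put

$$D_n=P(\mathcal E\mid X_0,\ \xi_i,\ i<n),\qquad c_n=E\log(D_{n+1}/D_n).$$

Then $c_n\ge0$ and $\sum c_n\le\kappa T$.

Let $u$ be an independent random time, with weights $w_n$ proportional to $\min(n,TN-n)$ on $0\le n\le TN$. Then $w_n\le K_*/(TN)$ and $|w_{n+1}-w_n|\le K_*/(TN)^2$. So a shift by $n$ steps changes the law of $u$ by at most $K_*n/(TN)$ in total variation. Let $Y=X_u$, and let $\mu$ be its law.

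*Part 2.* We show that, for fixed $q$ and every union $A$ of cells of side at least $a^q$,

$$\mu(A)\le Ka^{-4d^2}|A|+o(1).\tag{5.2}$$

Let $H_n$ be the relative entropy of the law of $(X_n,\xi_{n-1})$ with respect to $dx\,\pi(ds)$. Then $H_0\le KT$ and $H_n\ge-K$. Let $c_n^+$ be the mean relative entropy of the law of $\xi_n$ given $(X_n,\xi_{n-1})$, with respect to the transition probabilities. Then $c_n^+\le c_n$. Define $c_n^-$ similarly for $\xi_{n-1}$ given $(X_n,\xi_n)$, using the reversed transition probabilities.

Apply the chain rule to $(X_n,\xi_{n-1},\xi_n)$ in both orders. Since $\det DG_s=1+O(a)$,

$$H_n+c_n^+=H_{n+1}+c_n^-+O(a).$$

Summing gives $E(c_u^++c_u^-)\le Ka$.

By Pinsker's inequality, the measure $Q\{Y\in\cdot,\ \xi_{u-1}=s,\ \xi_u=s'\}/(\pi(s)\pi(s,s'))$ is within $K\sqrt a$, in total variation, of both

$$Q\{Y\in\cdot,\ \xi_{u-1}=s\}/\pi(s)\qquad\text{and}\qquad Q\{Y\in\cdot,\ \xi_u=s'\}/\pi(s').$$

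As $s,s'$ are arbitrary, all these measures are within $K\sqrt a$ of $\mu$. Shifting $u$ by one step now gives

$$\|\mu\circ G_s^{-1}-\mu\|\le K\sqrt a,\qquad s\in\Xi.\tag{5.3}$$

The same shift, applied to $|Y|^2$, gives $EY'g(Y)=O(\sqrt a+1/T)$. Hence $E|Y|^2=o(1)$.

Next, $\operatorname{ad}^ih_s(0)=(-H)^ih_s(0)$. By (A3(0)) and the invertibility of $H$, these vectors span $R^d$ as $s$ varies and $i$ runs over any $d$ consecutive non-negative integers. So the iterated brackets of the $h_s$, with lengths in any $d$ consecutive positive integers, contain a basis at $0$.

Let $\vartheta\ge4d$, and choose such a basis $v_1,\dots,v_d$ with lengths in $[1.2\vartheta,1.5\vartheta]$. For a bracket of length $j$, put $b=[a^{\vartheta/j-1}]$, and form the corresponding iterated commutator of the maps $G_s^b=\mathrm{id}+ab\,h_s+O((ab)^2)$. We have $a^{-1/6}-1\le b\le a^{-1/3}$. Thus we obtain $d$ words in the $G_s^{\pm1}$, of length at most $Ka^{-1/3}$, which act near $0$ as

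$$y\mapsto y+a^\vartheta\big(\pm v_i(y)+O(a^{1/6})\big).$$

Use the scales $r_i=a^{4d+i/12}$, $0\le i\le i_1$, where $r_{i_1}\le a^q$. For $i=0,\dots,i_1$ in turn, apply each of the $d$ words of scale $r_i$ a number of times chosen independently and uniformly from $1,\dots,[\epsilon a^{-1/12}]$. Here $\epsilon$ is a small constant.

If two choices first differ at scale $r_i$, that scale separates the images of $y$ by at least $r_i/K$, while the later scales move them by at most $K\epsilon r_i$. There are at least $(a^{4d}/r_{i_1})^d/K$ choices. So, for $y$ in a fixed neighborhood of $0$, the random word sends $y$ into $A$ with probability at most $Ka^{-4d^2}|A|$. Its length is at most $Ka^{-5/12}$, so by (5.3) it changes $\mu$ by $o(1)$. This proves (5.2).

*Part 3.* We bound what the future noise reveals about the position.

Let $\Xi_\tau$ be the noise word of length $\tau N$ starting at time $u$. Let $[Y]_\ell$ be the cell of side $\ell$ containing $Y$. Define

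$$\Delta(\ell,\tau)=E\log\frac{Q(\Xi_\tau\mid[Y]_\ell)}{P(\Xi_\tau)}\ge0,$$

where $P(\Xi_\tau)$ is the stationary probability of the word. Extend $\Delta$ to unnormalized time weights $w$ by homogeneity. It is subadditive in $w$, by convexity. It is superadditive up to an error equal to the total weight, since one extra bit lowers a conditional entropy by at most 1. Conditioning on $u$ and the whole past gives

$$\Delta_w(\ell,\tau)\le(\max_n w_n)\,\tau N\kappa T+K_*\sum w_n.$$

In particular, $\Delta(\ell,\tau)\le K_*\kappa\tau$. Comparing both $w$ and its shift by $\tau N$ with their pointwise minimum, we see that this shift lowers $\Delta(\ell,\tau)$ by at most $K_*(1+\kappa\tau^2/T)$.

By (3.1), $[Y]_\ell$ and $\Xi_\tau$ determine $[X_{u+\tau N}]_\ell$ up to $K_*$ possibilities. The chain rule therefore gives

$$\Delta(\ell,2\tau)\ge2\Delta(\ell,\tau)-K_*(1+\kappa\tau^2/T).\tag{5.4}$$

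For a level $\tau$, let $I_\tau=\Delta(\ell_\tau^2,2\tau)-\Delta(\ell_\tau,2\tau)$. This is the mutual information between $\Xi_{2\tau}$ and $[Y]_{\ell_\tau^2}$, given $[Y]_{\ell_\tau}$. Since $\ell_\tau^2=\ell_{2\tau}$, (5.4) yields

$$\frac{\Delta(\ell_{2\tau},4\tau)}{2\tau}\ge\frac{\Delta(\ell_\tau,2\tau)}{\tau}+\frac{I_\tau}{\tau}-K_*\Big(\frac1\tau+\frac{\kappa\tau}T\Big).$$

Summing over the levels $\tau\le T$ gives $\sum I_\tau/\tau\le K_*\kappa$.

Write $\ell=\ell_\tau$. Let $\mathcal H_\tau$ be the union of the cells $c$ of side $\ell^2$ with $\mu(c)>\ell^{-0.1}|c|$. Then $|\mathcal H_\tau|\le\ell^{0.1}$. Let $e_\tau$ be the supremum of $Q\{Y\in Z\setminus\mathcal H_\tau\}$ over all sets $Z$ which are functions of $\Xi_{2\tau}$ and are $0.3$-thin at level $\tau$.

Discard the cells of side $\ell$ with mass below $\ell^{d+0.1}$. Their total mass is at most $K\ell^{0.1}$. If $\Xi_{2\tau}$ and $[Y]_{\ell^2}$ were independent given $[Y]_\ell$, the rest of the event would have probability at most $\ell^{0.3-d}\ell^{d-0.2}=\ell^{0.1}$. For any two laws $Q,Q'$, the quantity $Q(F)\log(1/Q'(F))$ is at most one plus their relative entropy. Hence

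$$e_\tau\le K\ell^{0.1}+10(I_\tau+1)/(\beta\tau).$$

It follows that, for small $a$,

$$\sum_{\log(1/a)\le\tau\le T}e_\tau\le K_*\kappa.\tag{5.5}$$

*Part 4.* We now carry (5.2) to finer scales.

Take $m$ so large that $L=2^{m+1}\beta$ satisfies $L\ge L_0$ and $0.01L\ge2m+1$. Take $M$ from Theorem 1 for this $L$. Let $t_0$ be the least level exceeding $K\log(1/a)$, with $K$ large. Then Theorem 1 applies at all levels $\tau\ge t_0$, and (5.2) gives $\mu(\mathcal H_\tau)=o(1)$ for $t_0\le\tau<2^mt_0$.

For $t\in\mathcal T$, define its *chain* $\tau_0<\dots<\tau_j=t$ by $\tau_{i+1}=2^m\tau_i$ and $t_0\le\tau_0<2^mt_0$. The $m$ chains are disjoint. By (5.5), we can fix $t\in\mathcal T$ whose chain has $\sum_ie_{\tau_i}\le K_*\kappa/m$.

Call $u$ *regular* if

$$\sum_{i<\tau}\log^+\big(D_{u+(i+1)N}/D_{u+iN}\big)\le m\tau\qquad\text{for all integers }\tau\ge1.$$

Since $E(D_n/D_{n+N})\le1$, the expected sum of these $\log^+$ terms along any one residue class modulo $N$ is at most $(\kappa+1)T$. The one sided maximal inequality for sequences then gives $Q\{u\text{ not regular}\}\le K_*\kappa/m$.

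Set $u_0=u$ and $u_{i+1}=u_i+\tau_iN$. If $u$ is regular, then $D_{u_{i+1}}/D_{u_i}\le2^{2m\tau_i}$.

Apply Corollary 1 at level $\tau_i$, with $\nu=\mu$ and $S=2^{L\tau_i}=\ell_{\tau_{i+1}}^{-2}$. For $A_x$ take the product of $\mathcal H_{\tau_{i+1}}$ with the unit ball of matrices, so that $|A_x^+|\le KS^{-0.05}$. Now $D_{n+\tau_iN}/D_n$ is the density of $Q$ with respect to $P$ for the next $\tau_iN$ steps, given the past. Replacing $u_i$ by $u$, and separating the cases $Y\in Z$ and $Y\notin Z$, we obtain

$$Q\big\{X_{u_i}\notin\mathcal H_{\tau_i},\ X_{u_{i+1}}\in\mathcal H_{\tau_{i+1}},\ D_{u_{i+1}}/D_{u_i}\le2^{2m\tau_i}\big\}\le K_*\tau_i/T+e_{\tau_i}+2K_0\,2^{2m\tau_i}S^{-0.01}.$$

The last term is at most $2K_02^{-\tau_i}$. Sum over $i$, and shift $u_j$ back to $u$. This bounds $\mu(\mathcal H_t)$. Adding $e_t$, we find that

$$Q\{Y\in Z\}\le K_*\kappa/m+o(1)\tag{5.6}$$

for every function $Z$ of $\Xi_{2t}$ which is $0.3$-thin at level $t$.

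*Part 5.* Let $\delta=\beta/(20dK_1)$. For each $v$ and each $0\le i\le\delta tN$, evaluate $Z_{t,v}$ on the $tN$ letters of $\Xi_{2t}$ which follow the first $i$. Take the preimage of this set under the first $i$ steps. Let $Z$ be the union of the cells of side $\ell_t^2$ which meet any of these preimages.

By (3.1), the number of these cells in one cell of side $\ell_t$ is at most

$$KT^2N\,2^{dK_1\delta t}\,\ell_t^{0.4-d}\le\ell_t^{0.3-d}.$$

Here we used $t\ge4^{-m}T$ and $T\ge K\log(1/a)$. So (5.6) applies to $Z$.

On the other hand, $Y\in Z$ whenever $X_{vN}\in Z_{t,v}$ and $(v-\delta t)N\le u\le vN$. Under $Q$, the first condition holds for at least one time in each pair in (5.1). Since $u$ is independent of the trajectory, $Q\{Y\in Z\}\ge\delta/K_*$. This contradicts (5.6) if $m\ge K_*\kappa$ and $a$ is small. Q.E.D.

## 6. Decay of the Characteristic Function

Let $E_{x,s}$ denote expectation given $X_0=x$ and $\xi_{-1}=s$.

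**Lemma 3.** *Assume (A1), (A2). Let $\kappa\ge1$ and $L_2=\max(L_0,100\kappa,2000K_1)$. There is an $M$, depending only on $\kappa$ and basic constants, such that the following holds under (A3(M)).*

*Let $a$ be small, let $T\ge K\log(1/a)$ be a power of 2, and let $S=2^{LT}$ with $L_2\le L\le2L_2$. Suppose that $|\psi|\le1$, and that each $\psi(\cdot,s)$ has Fourier transform supported in $S^{0.93}\le|\omega|\le S^{0.95}$. Then*

$$|E_{x,s}\,\psi(X_{TN},\xi_{TN-1})|\le K2^{-\kappa T},\qquad x\in B,\ s\in\Xi.\tag{6.1}$$

**Proof.** Take $m$ from Theorem 2. Take $M$ large enough for that theorem, and for Theorem 1 with $L_1=2^{2m+1}L_2$.

The Lipschitz constant of $\psi$ is at most $KS^{0.95}$. So, with an error $KS^{-0.05}$, we may let $X_0$ be uniform on the points of $B$ within $1/S$ of $x$. We use the stationary noise, with the weight $I\{\xi_{-1}=s\}$.

*Part 1.* For each pair $(t,v)$ in (5.1), taken in order of increasing $t$, we shall insert into the expectation a factor

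$$1-\big(1-\chi_1(X_{vN})\big)\big(1-\chi_2(X_{(v+t)N})\big),\qquad\chi_i(y)=\big(1-\ell_t^{-2}\operatorname{dist}(y,Z_i)\big)^+.\tag{6.2}$$

Here $Z_1$ depends on blocks $v+1,\dots,v+t$, and $Z_2$ on the next $t$ blocks. Each is a union of a bounded number of $\frac12$-thin sets at level $t$.

The product of all these factors vanishes outside an event of the form (5.1). By Theorem 2, the final expectation is at most $2^{-\kappa T}$ in modulus. There are at most $4^m$ insertions. So it is enough to show that each one changes the expectation by at most $KS^{-0.01}$.

Consider one insertion. Each factor already present involves only one of the block intervals $[0,v]$, $[v,v+t]$, $[v+t,v+2t]$, $[v+2t,T]$. Write the four products as $\Pi_1,\dots,\Pi_4$, including the initial weight in $\Pi_1$. The change is, up to sign,

$$E\big[\Pi_1\Pi_2(1-\chi_1)\cdot\Pi_3(1-\chi_2)\cdot\Pi_4\psi\big].\tag{6.3}$$

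For fixed noise, $\Pi_3(1-\chi_2)$ and $\Pi_4$ have Lipschitz constant at most $K2^T$ in the starting points of their intervals.

*Part 2.* Call a cell *small* or *large* if its side is the power of 2 nearest to $S^{-0.8}$ or $S^{-0.6}$, respectively. Let $A$ be the union of the small cells $c$ with $P\{X_{(v+t)N}\in c\}>S^{0.05}|c|$. Then $|A|\le S^{-0.05}$.

Corollary 1, applied to the law of $X_{vN}$, gives a set $Z_1$ with

$$P\{X_{vN}\notin Z_1,\ X_{(v+t)N}\in A\}\le KS^{-0.01}.$$

With this $Z_1$, define

$$\nu_s(dy)=E\big[\Pi_1\Pi_2(1-\chi_1);\ X_{(v+t)N}\in dy\setminus A,\ \xi_{(v+t)N-1}=s\big],$$

$$\psi_{s'}(y)=E\big[\Pi_4\psi\mid X_{(v+2t)N}=y,\ \xi_{(v+2t)N-1}=s'\big].$$

Let $\Phi$ be the map of the third interval. By the Markov property, the modulus of (6.3) is at most

$$KS^{-0.01}+K_0\sum_{s,s'}E\Big|\int\Pi_3(y)(1-\chi_2(y))\,\psi_{s'}(\Phi(y))\,\nu_s(dy)\Big|.\tag{6.4}$$

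We have $|\psi_{s'}|\le1$, and its Lipschitz constant is at most $KS^{0.95}$. Also, $\psi$ is the divergence of a field bounded by $KS^{-0.93}$. A change of variables, one integration by parts, and (3.1) therefore give

$$\Big|\int\psi_{s'}\varphi\,dy\Big|\le KS^{-0.9}\int(|\varphi|+|\nabla\varphi|)\,dy\tag{6.5}$$

for every test function $\varphi$.

*Part 3.* Fix $s,s'$. The large cells $c$ with $\nu_s(c)\le S^{-0.05}|c|$ have total mass at most $KS^{-0.05}$, and we discard them. In each remaining cell choose $y_c\in c\cap B$, and let $\nu_c$ be the normalized restriction of $\nu_s$. Because $A$ was removed, $\nu_c$ gives mass at most $KS^{-0.1}$ to each ball of radius $S^{-0.8}$.

For a vector $z$ and a matrix $V$, put

$$j_c(z,V)=\int\psi_{s'}(z+V(y-y_c))\,\nu_c(dy).$$

Let $\varpi\ge0$ be a fixed test function which is at least 1 on the unit neighborhood of $B\times\{|V|\le1\}$. We claim that

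$$\int|j_c|^2\varpi\,dz\,dV\le KS^{-0.1}.\tag{6.6}$$

Expand the square as an integral over pairs $y,\tilde y$. Pairs closer than $S^{-0.8}$ contribute at most $KS^{-0.1}$. For any other pair, let $e$ be the unit vector along $y-\tilde y$. Vary the affine map by adding $x\mapsto b\,e'(x-\tilde y)$, with $b\in R^d$. This fixes its value at $\tilde y$ and moves its value at $y$ by $|y-\tilde y|\,b$. By (6.5), the integral over $b$ is at most $KS^{-0.9}/|y-\tilde y|\le KS^{-0.1}$. This proves (6.6).

Let $A_{y_c}$ be the part of $B\times\{|V|\le1\}$ where $|j_c|>S^{-0.02}$. On $A_{y_c}^+$ we have $|j_c|>S^{-0.02}/2$. So (6.6) gives $|A_{y_c}^+|\le KS^{-0.06}$. Apply Corollary 1 to the measure $\sum_c\nu_s(c)\delta_{y_c}$. Let $Z_2$ be the union, over $s,s'$, of the resulting thin sets.

On a large cell we may freeze $\Pi_3(1-\chi_2)$, and replace $\Phi$ by its affine approximation at $y_c$. The total error is at most $KS^{-0.25}$. Since $\chi_2=1$ on $Z_2$, each term of the sum in (6.4) is at most

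$$KS^{-0.05}+E\sum_{y_c\notin Z_2}\nu_s(c)\,|j_c(\Phi(y_c),D\Phi(y_c))|\le KS^{-0.01},$$

by (4.4). Q.E.D.

**Theorem 3.** *Assume (A1), (A2), and let $q\ge1$. There is an $M$, depending only on $q$ and basic constants, such that under (A3(M)) and for every small $a$,*

$$|E_{x,s}\,e^{i\omega'X_n}|\le|\omega|^{-q}\tag{6.7}$$

*whenever $x\in B$, $|\omega|\ge a^{-K}$ and $an\ge\log|\omega|$.*

**Proof.** Use Lemma 3 with $\kappa=2000K_1(q+1)$. Define $S$ by $|\omega|=S^{0.94}$. Choose a power of two $T$ so that $L=(\log S)/T\in[L_2,2L_2]$. Let $j_1=[L/(1000K_1)]$, which is at least $L/(2000K_1)$.

Take a smooth $0\le\chi\le1$ which is supported in $B$ and equals 1 on $B/2$. Put

$$\psi_j(x,s)=\chi(x)E_{x,s}\,e^{i\omega'X_{jTN}}.$$

Since $\Phi_T(B)\subset B/2$, we have $\psi_{j+1}(x,s)=\chi(x)E_{x,s}\psi_j(X_{TN},\xi_{TN-1})$.

For $j\le j_1$, the gradient of $\omega'\Phi_{jT}$ has modulus between $S^{0.939}$ and $S^{0.94}$. Its higher derivatives are at most $KS^{0.94}$. Repeated integration by parts shows that $\psi_j$ differs uniformly by at most $KS^{-q-1}$ from its smooth Fourier projection onto the annulus of Lemma 3. That projection has bounded norm on $L^\infty$. Hence

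$$\sup_{x\in B,\,s}|E_{x,s}\,e^{i\omega'X_{(j+1)TN}}|\le K2^{-\kappa T}\|\psi_j\|_\infty+KS^{-q-1}.$$

Iterating $j_1$ times gives the bound $KS^{-q-1}\le|\omega|^{-q}$ at time $j_1TN\le a^{-1}\log|\omega|$. Later times follow from the Markov property. Q.E.D.

## 7. The Main Limit Theorem

By (3.1), the algorithm has a unique stationary solution, and it lies in $B$.

**Theorem 4.** *Assume (A1), (A2), and let $r\ge0$ be an integer. There is an $M$, depending only on $r$ and basic constants, such that under (A3(M)) the stationary law of $U_n^a$ has a density $\rho_a\in C^r(R^d)$ for every small $a$. There are polynomials $P_1,P_2,\dots$, not depending on $a$, such that (1.3) holds for each $k\ge0$.*

**Proof.** *Part 1.* Use Theorem 3 with $q=r+d+1$. By stationarity, the characteristic function $\hat\rho_a$ of $U_n^a$ satisfies

$$|\hat\rho_a(\omega)|\le|\omega|^{-r-d-1},\qquad|\omega|\ge a^{-K}.\tag{7.1}$$

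Fourier inversion gives the first assertion.

*Part 2.* We construct an approximately invariant density. Let $\epsilon=\sqrt a$, and let $\mathcal G$ be the space of polynomials times $\rho_0$.

Densities of $(U^a_n,\xi_{n-1})$ with respect to $du\,\pi(ds)$ evolve by an $L^1$ contraction $\mathcal P$. It first applies the reversed kernel $\mathcal Q\psi(u,s)=E[\psi(u,\xi_{-1})\mid\xi_0=s]$, and then transports by $u\mapsto u+\epsilon h_s(\epsilon u)$. The inverse of this map has modulus at least $|u|/2-K$, and its $\epsilon$-derivatives have polynomial growth.

So on $\mathcal G$-valued functions of $s$, Taylor's formula gives an expansion $\mathcal P\sim\sum\epsilon^iA_i\mathcal Q$ in $L^1$, to any order. Here $A_0=I$ and

$$A_1\psi=-h_s(0)'\nabla\psi,\qquad A_2\psi=-\operatorname{div}(h_x(0,s)u\,\psi)+\tfrac12(h_s(0)'\nabla)^2\psi.$$

Each $A_i$ with $i\ge1$ maps $\mathcal G$ into the subspace $\mathcal G_0$ of elements with integral zero.

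Starting with $\psi_0=\rho_0$, we solve

$$(I-\mathcal Q)\psi_i=\sum_{j=1}^iA_j\mathcal Q\psi_{i-j},\qquad\psi_i(\cdot,s)\in\mathcal G_0.\tag{7.2}$$

This is possible when the right side has $\pi$-mean zero, as it does for $i=1$.

For $\chi\in\mathcal G$, put $\chi^*=\sum_{n\ge0}\mathcal Q^nA_1\chi$. The $\pi$-mean of $A_1\mathcal Q\chi^*+A_2\chi$ is

$$\mathcal L\chi=-\operatorname{div}(Hu\,\chi)+\tfrac12\sum R_{jl}\,\partial_j\partial_l\chi.$$

Since $\mathcal L\rho_0=0$, (7.2) is solvable for $i=2$.

The operator $\mathcal L$ preserves the span of the derivatives of $\rho_0$ of each order $j$. Its eigenvalues there are sums of $j$ eigenvalues of $H$. So $\mathcal L$ is invertible on $\mathcal G_0$.

For $i\ge3$, add $\chi\in\mathcal G_0$ to $\psi_{i-2}$ and $\chi^*$ to $\psi_{i-1}$. This preserves the earlier equations, and changes the mean of the right side of (7.2) by $\mathcal L\chi$. Choose $\chi$ to make that mean zero. Each $\psi_i$ is altered at most twice, so the construction yields an infinite sequence. Define $P_i\rho_0$ to be the $\pi$-mean of $\psi_i$, with $P_0=1$.

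*Part 3.* Let $\psi^{(l)}=\sum_{i\le l}\epsilon^i\psi_i$, and let $\rho^{(l)}$ be its $\pi$-mean. By (7.2),

$$\|\mathcal P^n\psi^{(l)}-\psi^{(l)}\|_1\le Kn\epsilon^{l+1}.$$

The noise marginal of $\psi^{(l)}$ is $\pi$. So by (3.1), the Fourier transform of the $u$-marginal of $\mathcal P^n\psi^{(l)}$ differs from $\hat\rho_a(\omega)$ by at most $K|\omega|\epsilon^{-1}2^{-n/(K_1N)}$. Taking $n=N^2$ gives

$$|\hat\rho_a(\omega)-\hat\rho^{(l)}(\omega)|\le K(1+|\omega|)\epsilon^{l-3}.\tag{7.3}$$

Given $k$, choose $b\ge k+1$ at least as large as the exponent $K$ in (7.1). Use (7.1) and the Gaussian decay of $\hat\rho^{(l)}$ for $|\omega|\ge a^{-b}$. For $|\omega|<a^{-b}$, use (7.3) with $l$ large. Then

$$\int(1+|\omega|)^r\,|\hat\rho_a-\hat\rho^{(l)}|\,d\omega\le K\epsilon^{k+1}.$$

The terms of $\rho^{(l)}$ with $i>k$ are $O(\epsilon^{k+1})$ in $C^r$, and (1.3) follows. Q.E.D.

## 8. Remarks and Examples

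(i) *The density cannot be $C^\infty$ for fixed $a$.* By (A1) and (3.1), a ball of small radius $\delta$ about any point of the support has stationary mass at least $\delta^{K/a}$. The support is compact. At one of its boundary points, a $C^r$ density gives mass $O(\delta^{r+d})$. Hence $r\le K/a$, and the threshold on $a$ in Theorem 4 must depend on $r$. Our proof gives no useful numerical value for that threshold or for $M$.

(ii) *The condition is generic.* Suppose that $\Xi$ has at least $d+1$ elements. Then (A3(M)) holds on an open dense set of $h$, in the $C^\infty$ topology. Openness is clear.

For density, first add a small linear field to all the $h_s$, so that the eigenvalues of $H$ are rationally independent. Each eigenvalue of $\operatorname{ad}$ on $J_M$ then has multiplicity at most $d$. So almost every $d$-tuple in $J_M$ generates $J_M$ under $\operatorname{ad}$. Now perturb $d$ of the fields $f(\cdot,s)$ near $0$, and compensate in one more so as to leave $g$ unchanged.

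(iii) *A scalar example.* Let the $\xi_n$ be independent fair signs, let $0<|\epsilon|<\frac12$, and consider

$$X_{n+1}=X_n+a\big[-X_n+\xi_n(1+\epsilon\sin X_n+\epsilon\cos X_n)\big].$$

Here $\operatorname{ad}x^i=(1-i)x^i$, and no Taylor coefficient of the noise term vanishes. By Vandermonde's determinant, (A3(M)) holds for all $M$. Thus, for each $r$, this arbitrarily small perturbation of the Bernoulli convolution has a $C^r$ density for every small $a$. The case $\epsilon=0$ is not covered. Nor is any other algorithm which is affine in $x$, since (A3(2)) then fails.

(iv) *Adaptive algorithms with an error nonlinearity.* Consider the following version of the identification algorithm of [1], with leakage $\gamma>0$:

$$h_s(x)=z_s\,\sigma(y_s-z_s'x)-\gamma x.$$

Let $\sigma$ be real analytic and not affine, with $\sigma'>0$ and bounded derivatives of each positive order. This includes $\sigma=\tanh$, and regularized logistic regression with offsets. Suppose that $\Xi$ has at least $2d+1$ elements. We show that (A3(M)) holds for all $M$, for Lebesgue almost every data set $(z_s,y_s)$. For such data, Theorem 4 applies for every $r$.

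The equilibrium depends analytically on the data. So (A3(M)) is the non-vanishing of an analytic function, and it is enough to find one example for each $M$.

Take one $z_s$ equal to zero. Take $d$ further points with non-zero coordinates, with linearly independent vectors of squared coordinates, and with $\sigma^{(i)}(y_s)\ne0$ for $0\le i\le M$. Use the remaining points to make $H_1=-\sum\pi(s)\sigma'(y_s)z_sz_s'$ diagonal, with rationally independent entries. Multiplying the $z_s$ by $\sqrt\epsilon$ and rescaling $x$ gives the fields $\epsilon z_s\sigma(y_s-z_s'x)-\gamma x$.

Suppose that (A3(M)) fails along a sequence $\epsilon\to0$. Then $\operatorname{ad}$ has unit left eigenvectors which annihilate all the $h_s-h_{s'}$. At $\epsilon=0$, $\operatorname{ad}$ is multiplication by $\gamma(1-i)$ in degree $i$. So a limit $e$ of these eigenvectors is supported in one degree $i$. By first order perturbation, $e$ is a left eigenvector for the bracket with $H_1x$. It also annihilates $z_s(z_s'x)^i$ for the $d$ chosen points.

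By rational independence, $e$ involves only the monomials $x^\alpha\partial_j$ for which the exponent of $x^\alpha/x_j$ has one fixed value $b$. Their coefficients in $z(z'x)^i$ are positive multiples of $z^bz_j^2$. The choice of the $d$ points now forces $e=0$, a contradiction.
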